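# Sparsity Sets the Rate of Length Generalization in Attention, with or without Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich, Jelassi, Brandfonbrener, Kakade and Malach study length generalization when the label depends on $k$ tokens planted in a random background. Their main theorem assumes local attention and an independent background. In their basic example, it bounds the error at test length $\bar L$ by $L^2\bar L^3\delta$, where $L$ is the training length and $\delta$ is the approximation error.

We determine the optimal rate and remove both assumptions. Suppose that attention scores use relative positions clipped beyond distance $D$, and that each attended or planted tuple is covered by $r$ windows of diameter $D$, which may be arbitrarily far apart. Under a coverage condition, and for any mixing hidden Markov background, the test error is at most
$$O\big((\bar L/L)^r\,\delta\big)+2e^{-\Omega(L/D)}.$$
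Local attention is the case $r=1$, and $r=k$ imposes no locality. The bound does not depend on the vocabulary or on the size of the scores. The first term is optimal. The second is necessary up to a factor $\log\bar L$ in its exponent, and the example showing this refutes the earlier theorem as stated.

## 1 Introduction

Language models are often run on inputs longer than any they saw in training. To explain when this works, Golowich et al. (2025) introduced *sparse planted correlations*, a family of tasks in which only $k$ input tokens determine the label. They paired it with *sparse functional attention*, a model that takes a softmax over $k$-tuples of tokens.

Their main result (Theorem 4.3 of that paper) states that risk minimization on lengths up to $L$ gives error at most $\eta_L\eta_{\bar L}L\bar L^2\delta$ at length $\bar L$. Here $\eta_\ell$ is a coverage parameter, which they take to be $\ell$ when the planted tokens are shifted uniformly.

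That statement requires every attended tuple to lie in one short window, which excludes long-range retrieval unless the position IDs are rewritten. It also requires independent background tokens, and the authors leave Markov and hidden Markov backgrounds open. Moreover, the sparsity $k$ does not appear in the bound. *How fast does the error actually grow with the test length? Is sparsity enough to control this growth when attention is not local?*

**Contributions.** We answer both questions.

- We prove that the error grows by a factor of at most $O((\bar L/L)^r)$, apart from an exponentially small additive term, when tuples are covered by $r\le k$ windows (Theorem 4.2). The windows may be anywhere, and the background may be a hidden Markov model.
- In the local, independent setting, this lowers the coefficient of $\delta$ by a factor of order $\eta_LL^3$. For uniform shifts it lowers the coefficient from $L^2\bar L^3$ to $O(\bar L/L)$ (Corollary 4.4).
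- The factor $(\bar L/L)^r$ is optimal (Proposition 4.5). Thus, without locality, the exponent of the worst-case growth is exactly the sparsity $k$.
- No bound proportional to $\delta$ holds, even under all the hypotheses of the earlier theorem (Proposition 4.6). An additive term is therefore unavoidable.

**Related work.** Later quantitative results, notably those of Izzo et al. (2025) and Henry et al. (2026), concern transformers with bounded weights or fixed precision. Their training lengths depend on these parameters and on the vocabulary, so they give no uniform guarantee for the class studied here. Appendix A makes the comparison and credits the tools we use.

## 2 Preliminaries

Throughout, $D\ge1$ is an integer and $[\ell]=\{1,\dots,\ell\}$.

### 2.1 Clipped relative positions

The relative encoding of Shaw et al. (2018) distinguishes small distances and treats all large distances alike. We use its analogue for tuples. The *shape* of $S=\{p_1<\dots<p_k\}$ is
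$$\big(\min\{p_{t+1}-p_t,\ D+1\}\big)_{1\le t<k}.$$
A *window* is an interval of $D+1$ integers. A set is *$r$-local* if $r$ windows cover it. Every $k$-set is $k$-local.

### 2.2 Hidden Markov backgrounds

Let $\mathcal V$ be a finite or countable vocabulary. A *background* is a sequence of tokens $\phi(U_p)\in\mathcal V$, where $(U_p)$ is a stationary Markov chain on a countable space, with kernel $P$ and stationary law $\pi>0$. It is *$(D,K)$-mixing* if
$$K^{-1}\pi(y)\le P^D(x,y)\le K\pi(y)\qquad\text{for all states }x,y. \tag{1}$$
The same bounds then hold for $P^t$ whenever $t\ge D$.

An i.i.d. background has $K=1$. A stationary hidden Markov model with a finite, irreducible, aperiodic hidden chain satisfies (1) with $K=2$ for all large $D$; one includes the emitted token in the state.

For $l\ge D$, the *bridge of length $l$ from $x$ to $y$* is the law of $(U_1,\dots,U_l)$ given $U_0=x$ and $U_{l+1}=y$. It gives a path $z$ the probability
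$$P(x,z_1)P(z_1,z_2)\cdots P(z_l,y)\big/P^{l+1}(x,y).$$

## 3 Theoretical model

**Overview.** The model is that of Golowich et al. (2025), with a more general background and a weaker condition on the scores.

**Basic setup.** Labels lie in a convex set $\mathcal Y$ of diameter at most $1$ in a finite-dimensional normed space. An *ensemble* consists of a distribution $\mathcal P_\ell$ on $\mathcal V^\ell\times\mathcal Y$ for each length $\ell$. Fix $L<\bar L$. For a predictor $h$, let
$$\mathrm{err}_\ell(h)=\mathbb E_{(X,Y)\sim\mathcal P_\ell}\|h(X)-Y\|,$$
and let $\mathrm{err}_{\rm tr}(h)$ be the average of $\mathrm{err}_\ell(h)$ over the integers $\ell\in[L/2,L]$.

A class $\mathcal H$ has *$(L,\bar L,\epsilon)$-length generalization* if every minimizer of $\mathrm{err}_{\rm tr}$ in $\mathcal H$ has $\mathrm{err}_{\bar L}\le\epsilon$. The ensemble is *$\delta$-realizable* if some $h^\star\in\mathcal H$ has $\mathrm{err}_\ell(h^\star)\le\delta$ at all lengths.

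### 3.1 Distributional assumptions: sparse structure in a dependent background

**Definition 3.1 (Sparse planted correlations).** Fix a background, a law $\mathcal Q^{\rm voc}$ on $\mathcal V^k$, a map $g^\star:\mathcal V^k\to\mathcal Y$, and laws $Q_\ell$ on the $k$-subsets of $[\ell]$. To sample from $\mathcal P_\ell$, independently draw $S^\star\sim Q_\ell$, $Z\sim\mathcal Q^{\rm voc}$ and $U_1,\dots,U_\ell$. Then set
$$X_{S^\star}=Z,\qquad X_p=\phi(U_p)\ \text{ for }p\notin S^\star,\qquad Y=g^\star(Z).$$

The planted positions divide the other positions into $k+1$ possibly empty *gaps*, including the two at the ends. We identify $(\ell,S^\star)$ with its *layout*, the vector $\gamma=(\gamma_0,\dots,\gamma_k)$ of gap lengths, and write $|\gamma|=k+\sum_t\gamma_t=\ell$. Let $Q_{\rm tr}$ be the law of the layout when $\ell$ is uniform on the training lengths and $S^\star\sim Q_\ell$.

### 3.2 The hypothesis classes

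**Definition 3.2 (Sparse functional attention).** A *head* is given by a score $g_0(S,z)\in\mathbb R\cup\{-\infty\}$ and a value $g_1(z)\in\mathcal Y$, for $k$-sets $S$ and $z\in\mathcal V^k$. On a word $\mathbf x$ it computes
$$w(S,\mathbf x)=e^{g_0(S,\mathbf x_S)},\qquad W(\mathbf x)=\sum_S w(S,\mathbf x),\qquad h(\mathbf x)=\frac{\sum_S w(S,\mathbf x)\,g_1(\mathbf x_S)}{W(\mathbf x)},$$
where $S$ ranges over the $k$-sets of positions. If $W(\mathbf x)=0$, the head returns a fixed default label.

When $W=0$, Golowich et al. instead return the unweighted average of the values. Remark B.6 shows that this affects only our constants.

**Assumption 3.3 (Clipped, $r$-local scores).** The score $g_0(S,z)$ depends on $S$ only through its shape, and it equals $-\infty$ unless $S$ is $r$-local. Here $1\le r\le k$.

For $r=1$, this is exactly the "local and relative" assumption of Golowich et al., with $L_{\sf local}=D$. For $r=k$, the second condition is empty. That case includes every head whose scores ignore distances.

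## 4 Theoretical results: the optimal rate of length generalization

The training layouts must resemble shortened test layouts. Put $\lambda=\lfloor L/(16r)\rfloor$. Call a gap *long* if its length is at least $2\lambda$, and let $\mathrm{long}(\gamma)$ be the number of long gaps. Let $\mathrm{Comp}(\gamma)$ be the set of layouts $\gamma'$ such that

- $L/2\le|\gamma'|\le L$;
- $\lambda\le\gamma'_t\le\gamma_t$ on the long gaps of $\gamma$;
- $\gamma'_t=\gamma_t$ on the other gaps.

**Assumption 4.1 (Coverage).** The set $S^\star\sim Q_{\bar L}$ is almost surely $r$-local, and for every layout $\gamma'$,
$$\sum_{\gamma:\ \gamma'\in\mathrm{Comp}(\gamma)}Q_{\bar L}(\gamma)\,L^{-\mathrm{long}(\gamma)}\le\kappa\,Q_{\rm tr}(\gamma'). \tag{2}$$

The set $\mathrm{Comp}(\gamma)$ has at most $L^{\mathrm{long}(\gamma)}$ elements. So (2) holds if a uniformly random compression of a test layout has density at most $\kappa$ with respect to $Q_{\rm tr}$.

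**Theorem 4.2 (Optimal length generalization).** There is an absolute constant $c_0$ such that the following holds with $C=(2rK)^{c_0r}$. Consider an ensemble with sparse planted correlations that has a $(D,K)$-mixing background and satisfies Assumption 4.1. Then every head $h$ satisfying Assumption 3.3 obeys
$$\mathrm{err}_{\bar L}(h)\ \le\ C\kappa\,(\bar L/L)^r\,\mathrm{err}_{\rm tr}(h)+2e^{-L/(CD)}.$$
In particular, if the ensemble is $\delta$-realizable by a class of such heads, that class has $\big(L,\bar L,\ C\kappa(\bar L/L)^r\delta+2e^{-L/(CD)}\big)$-length generalization.

Since the inequality holds for every head, it also applies to the output of any training algorithm. The next proposition bounds $\kappa$.

**Proposition 4.3 (Verifying coverage).** Let $L\ge16rD$.

(a) Fix a layout $\beta$ with $|\beta|\le\lambda$ and a set $F$ of $f\ge1$ gaps. Let $Q_\ell$ be uniform on the layouts of length $\ell$ with $\gamma_t\ge\beta_t$ for $t\in F$ and $\gamma_t=\beta_t$ for $t\notin F$. Then (2) holds with $\kappa=4^ff!$. The bound persists under mixtures whose weights do not depend on $\ell$.

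(b) Let $r=1$, and let the test planted sets be $1$-local. Suppose that $Q_{\bar L}(S)\le\eta_{\bar L}Q_\ell(S-\Delta)$ whenever $\ell\in[L/2,L]$, $\Delta\ge0$ and $S-\Delta\subseteq[\ell]$. Then (2) holds with $\kappa=3\eta_{\bar L}\bar L/L$.

Part (a) covers uniform shifts ($r=1$, $f=2$) and uniformly random $k$-sets ($r=k$, $f=k+1$). It also covers the retrieval example of Golowich et al. ($r=f=2$), whose planted sets are not local. The hypothesis on $\eta_{\bar L}$ in (b) is part of their coverage assumption. Taking $r=K=1$ gives the following.

**Corollary 4.4 (The local, independent case).** Assume the hypotheses of Theorem 4.3 of Golowich et al. (2025), with $D=L_{\sf local}$. Assume also, as their proof does, that the test planted sets have diameter at most $D$. Then every risk minimizer has test error at most
$$C\eta_{\bar L}(\bar L/L)^2\delta+2e^{-L/(CD)}.$$
For uniformly shifted planted sets, the first term improves to $C(\bar L/L)\delta$. The constant $C$ is absolute under Definition 3.2, and depends only on $k$ under their convention for $W=0$.

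**Proof idea.** The unnormalized error of a head is a sum of terms that each involve at most $r$ windows. Using this, we write its value on a test word exactly as a signed sum of its values on $O((\bar L/L)^r)$ spliced words. Each spliced word is distributed like a training example, up to a bounded density.

The difficulty is the softmax denominator. A splice creates new tuples, and one new tuple of very large weight can hide all the error on the short word. We route all splices through $O(r)$ shared random strings. We then show that, for all but an exponentially small fraction of test words, a random choice of cuts and strings controls all the denominators at once.

### 4.1 On the necessity of the two terms

**Proposition 4.5 (The rate is optimal).** Let $1\le r\le k$, $2\le k\le D$, $16rD\le L<\bar L$, $\kappa\ge1$ and $\delta\in(0,1)$. There are a class satisfying Assumption 3.3 and a $\delta$-realizable ensemble with an i.i.d. background, satisfying Assumption 4.1 with constant $32\kappa$, whose unique risk minimizer has test error at least
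$$\tfrac12\min\{1,\ \kappa(\bar L/L)^r\delta\}.$$

**Proposition 4.6 (An additive term is necessary).** Let $D\ge2$, $L\ge4D$, $\bar L\ge3L$ and $n=\lceil L/D\rceil$. There is an ensemble with $k=2$, an i.i.d. background and a uniformly placed adjacent planted pair that has the following property. For every $\delta\in(0,1)$, it is $\delta$-realizable by a class satisfying Assumption 3.3 with $r=1$, whose unique risk minimizer has test error at least
$$\tfrac16(2n\bar L)^{-2n}=\exp\big(-O((L/D)\log\bar L)\big).$$

When $D$ divides $\bar L-L$, this example meets every hypothesis of the earlier theorem with $\eta_\ell=\ell$, and its softmax denominator never vanishes. Letting $\delta\to0$ contradicts the bound stated there.

The gap is in their hybrid argument (Lemma C.1). It treats the contribution of a distant block as having the same joint law with that of the first block as the contribution of the second block has. Only the latter shares tokens with the first block.

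**Remark 4.7 (Scope).** We have not optimized $C$, and Theorem 4.2 is informative only when $L/D$ exceeds a large constant depending on $r$ and $K$. The exponent of the additive term is determined only up to a factor $\log\bar L$. Unclipped encodings such as RoPE are covered only under a local mask. Some such restriction is needed: the example that Golowich et al. give for the necessity of locality uses a score that changes at distance $L$.

## Appendix A. Related work

### A.1 Guarantees for length generalization

The closest work is Golowich et al. (2025). We take from it the model and the idea of accounting for a long input block by block. That paper also relaxes locality through position coupling, which supplies position IDs that bring the planted tokens together. Theorem 4.2 needs no such information.

Huang et al. (2025) prove identification in the limit for an idealized learner. Chen et al. (2025) and Yang et al. (2026) study the training length needed for exact identification.

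Izzo et al. (2025) approximate the behavior of a transformer on a long word by its behavior on one short word. Their average-case theorem treats one finite-precision layer on Dirichlet mixtures of i.i.d. inputs. It turns training error $\epsilon$ into test error $O(\sqrt\epsilon)$, with a training length that depends on $1/\epsilon$, the weight norms, the logit margin and the vocabulary. Henry et al. (2026) obtain distributional bounds for deep fixed-precision transformers, with a length threshold that depends on the precision, the architecture and the token probabilities.

These last two works include architectural features that we omit, and their bounds are uniform in the test length. Our theorem allows arbitrary real scores and arbitrarily rare tokens. In that generality, Proposition 4.5 rules out a bound uniform in the test length.

### A.2 Techniques

Lemma B.4 is a weighted variant of the satisfiability coding lemma of Paturi et al. (1999), which bounds the number of isolated solutions of a bounded-width formula. Our proof adapts their idea of revealing variables at random. Lemma B.5 is an elementary case of the correlation gap (Agrawal et al., 2010). Choosing at random among independent copies is a standard device in decoupling (de la Peña and Giné, 1999). We prove all the versions we need.

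## Appendix B. Proofs for length generalization

### B.1 Proof of Theorem 4.2

If $L<10^4r^3D$, the additive term exceeds $1$ once $c_0$ is large. So assume $L\ge10^4r^3D$, and put
$$m=\lfloor\lambda/(4r)\rfloor,\qquad b=(2r+5)D,\qquad n=\lfloor m/(4b)\rfloor,\qquad R=2r+2.$$
Then
$$\lambda\ge D,\qquad m\ge\frac{L}{128r^2}\ge4b,\qquad \frac m4\le2bn\le\frac m2,\qquad n\ge\frac{L}{10^4r^3D}. \tag{3}$$

Write $\omega=(\gamma,Z,U)$ for the test sample, $X$ for its word and $Y$ for its label. For any word $\mathbf x$, define
$$N(\mathbf x)=\sum_Sw(S,\mathbf x)\big(g_1(\mathbf x_S)-Y\big),\qquad \mathrm{loss}(\mathbf x)=\|h(\mathbf x)-Y\|.$$
Thus $\|N(\mathbf x)\|=W(\mathbf x)\,\mathrm{loss}(\mathbf x)$, including when $W(\mathbf x)=0$. Let $\mathrm{err}(\gamma')$ be the expected loss of $h$ on a sample with layout $\gamma'$.

**Cells and blocks.** Cover $S^\star$ by $r$ windows. All but at most $r+1$ gaps lie between two planted positions in a common window, and those gaps are not long. Hence $\mathrm{long}(\gamma)\le r+1$.

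Shrinking every long gap to length $\lambda$ leaves total length at most $r(D+1)+2\lambda(r+1)\le3L/8$. Shortening every long gap by $\lambda$ leaves total length at least $\bar L-2r\lambda\ge7L/8$. We can therefore choose integers $v_t\in[\lambda,\gamma_t-\lambda]$, depending only on $\gamma$, such that shrinking each long gap $t$ to length $v_t$ leaves total length $\lceil L/2\rceil$.

In each long gap, skip the first $v_t$ positions and lay down $\lfloor(\gamma_t-v_t)/m\rfloor\ge4r$ consecutive *cells* of length $m$. Number all cells $1,\dots,M$ from left to right, so that $M\le\bar L/m$. A *link* is a pair $(i,i+1)$ of cells in the same gap.

Draw independent uniform offsets $o_i\in\{0,\dots,2bn-1\}$, and let $c_i$ be the first position of cell $i$ plus $o_i$. *Block $i$* is the interval $[c_i,c_i+b-1]$. By (3), it avoids the last $b$ positions of its cell.

**Hubs and routes.** Draw $R$ independent stationary paths of the chain, each of length $b-2D$, and call them *hubs*. Given everything drawn so far, draw the following independently for every cell $i$ and hub $d$:

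- an *entry bridge* of length $D$, from $U_{c_i-1}$ to the first state of hub $d$;
- an *exit bridge* of length $D$, from the last state of hub $d$ to $U_{c_i+b}$.

Let $i\le j$ be cells in the same gap. The *jump* $[i,j]_d$ removes the states from the start of block $i$ to the end of block $j$. It inserts in their place the entry bridge of $(i,d)$, then hub $d$, then the exit bridge of $(j,d)$. This shortens the word by $c_j-c_i$. We say that it *skips* the links between $i$ and $j$.

A *route* $\rho$ is a set of jumps with disjoint intervals of cells and distinct hubs. Performing these jumps, applying $\phi$ and keeping the planted tokens gives a word $X^\rho$. We use three lemmas, proved in Section B.2.

**Lemma B.1 (Expansion).** There is a list $\mathcal R$ of at most $(512r^2\bar L/L)^r$ routes, with signs $s_\rho\in\{\pm1\}$, such that
$$N(X)=\sum_{\rho\in\mathcal R}s_\rho N(X^\rho).$$
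The list and the signs depend only on $\gamma$. Each route in the list skips all but at most $2r$ links.

**Lemma B.2 (Comparison with training data).** For each $\rho\in\mathcal R$,
$$\mathbb E[\mathrm{loss}(X^\rho)\mid\gamma]\le K^{3R}(512r^2)^{r+1}\,L^{-\mathrm{long}(\gamma)}\sum_{\gamma'\in\mathrm{Comp}(\gamma)}\mathrm{err}(\gamma').$$

**Lemma B.3 (Denominators).** Let $C_1=(4K(2r+1))^R(2RK^4)^r$. Outside a set of samples $\omega$ of probability at most $2e^{-n/(128rC_1)}$,
$$\Pr\Big[\max_\rho W(X^\rho)\le12C_1W(X)\ \Big|\ \omega\Big]\ge\frac12, \tag{4}$$
where the maximum is over all routes.

**Conclusion of the proof.** On the event in (4),
$$\mathrm{loss}(X)\le12C_1\sum_{\rho\in\mathcal R}\mathrm{loss}(X^\rho).$$
If $W(X)>0$, this follows from Lemma B.1 by taking norms and dividing by $W(X)$. If $W(X)=0$, the head returns its default on $X$ and on every $X^\rho$, so all these losses are equal.

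Since $\mathrm{loss}(X)$ is a function of $\omega$, every $\omega$ satisfying (4) has
$$\mathrm{loss}(X)\le24C_1\sum_{\rho\in\mathcal R}\mathbb E[\mathrm{loss}(X^\rho)\mid\omega].$$
On the remaining samples the loss is at most $1$. Take expectations, and apply Lemma B.2 and then (2). Because $\sum_{\gamma'}Q_{\rm tr}(\gamma')\,\mathrm{err}(\gamma')=\mathrm{err}_{\rm tr}(h)$, we obtain
$$\mathrm{err}_{\bar L}(h)\le24C_1K^{3R}(512r^2)^{2r+1}\,\kappa\,(\bar L/L)^r\,\mathrm{err}_{\rm tr}(h)+2e^{-n/(128rC_1)}.$$
By (3), this is the claimed bound with $C=(2rK)^{O(r)}$. Finally, $\delta$-realizability implies that every risk minimizer has $\mathrm{err}_{\rm tr}\le\delta$. ∎

### B.2 Proofs of the lemmas

**Proof of Lemma B.1.** Treat jumps as commuting formal variables, so that a route is a monomial and the empty route is $1$. Extend $\rho\mapsto N(X^\rho)$ linearly.

Let $e(i)$ be the last cell in the gap containing cell $i$, and set $[i,i-1]_d=1$. Telescoping gives
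$$1=\sum_{j=i}^{e(i)}\big([i,j-1]_d-[i,j]_d\big)+[i,e(i)]_d. \tag{5}$$
Call the $j$th summand a *difference factor* with interval $[i,j]$. Call the last term a *closing factor* with interval $[i,e(i)]$.

Start from the empty product. At stage $d=1,2,\dots$, take each unfinished product, and let $i$ be the first cell not covered by the intervals of its factors. Multiply the product by (5) and distribute over the summands. A product is finished when it has $r+1$ difference factors or its intervals cover all cells.

A product has at most one closing factor per long gap, so the process ends within $R$ stages. The finished products sum to $1$, and every monomial in them is a route.

We claim that $N$ vanishes on a product with $r+1$ difference factors. Its monomials give the words
$$\mathbf a_0\,\mathbf y_1^{\epsilon_1}\,\mathbf a_1\cdots\mathbf a_r\,\mathbf y_{r+1}^{\epsilon_{r+1}}\,\mathbf a_{r+1},\qquad\epsilon\in\{0,1\}^{r+1},$$
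with signs $(-1)^{\sum_t\epsilon_t}$. If the $t$th difference factor has interval $[i,j]$, then $\mathbf y_t^0$ and $\mathbf y_t^1$ are the two versions of the stretch from block $i$ through block $j$. Both versions have length at least $b\ge D$, and so do $\mathbf a_1,\dots,\mathbf a_r$.

A window therefore meets at most one of the strings $\mathbf y_t$, and a tuple of nonzero weight misses at least one of them. Flip $\epsilon_t$ for the first string that it misses. The corresponding tuple in the new word has the same tokens. It also has the same shape, because any distance across $\mathbf y_t$ exceeds $D$ in both words. This is a sign-reversing involution on the terms of nonzero weight, which proves the claim.

Every other finished product is determined by the right endpoints of its at most $r$ difference factors. There are at most $(M+1)^r$ such products, and each expands into at most $2^r$ routes. Let $\mathcal R$ list these routes. By (3), its size is at most $(4\bar L/m)^r\le(512r^2\bar L/L)^r$.

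In each of these products, the intervals partition the cells. So a link that is not skipped must be $(j-1,j)$ or $(j,j+1)$, where $j$ is the right endpoint of a difference factor. There are at most $2r$ such links. ∎

**Proof of Lemma B.2.** Let $\gamma'$ be the layout of $X^\rho$. Skipping every link of a long gap would leave it with length in $[v_t,v_t+3m]$. Each link that is not skipped adds at most $2m$. Hence
$$\lceil L/2\rceil\le|\gamma'|\le\lceil L/2\rceil+3m(r+1)+4rm\le L,$$
and $\gamma'\in\mathrm{Comp}(\gamma)$.

Every long gap has at least $4r-1>2r$ links, so it contains a jump $[i,j]_d$ of $\rho$ with $i<j$. The offset $o_j$ enters the new length of that gap with coefficient $-1$, and it affects no other gap. The offsets are independent, so each value of $\gamma'$ has probability at most
$$(2bn)^{-\mathrm{long}(\gamma)}\le(512r^2)^{r+1}L^{-\mathrm{long}(\gamma)}.$$

Now fix the offsets. Divide the probability of the state sequence underlying $X^\rho$ by its probability under the stationary chain. All one-step transition probabilities cancel, and each jump leaves a factor
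$$\frac{P^t(x,y)\,\pi(z)}{P^{D+1}(x,z)\,P^{D+1}(z',y)}\le K^3.$$
Here $x$ and $y$ are the states on either side of the removed stretch, $t\ge b+1$ is their original distance, and $z,z'$ are the first and last states of the hub. The inequality is (1).

A route has at most $R$ jumps, and its state sequence is independent of $Z$. The expected loss given $\gamma$ and the offsets is therefore at most $K^{3R}\mathrm{err}(\gamma')$. Averaging over the offsets proves the lemma. ∎

**Proof of Lemma B.3.** Let $\nu_i$ be the bridge of length $b$ from $U_{c_i-1}$ to $U_{c_i+b}$. Choose a uniformly random subset $J\subseteq[M]$. Form a word $X'$ of length $\bar L$ by resampling block $i$ from $\nu_i$, independently for each $i\in J$. We first bound $W(X')$, and then compare the routes with $X'$.

*Step 1: resampling rarely triples the weight.* Define
$$q(\omega;o,J)=\Pr[W(X')>3W(X)\mid\omega,o,J],\qquad\bar q(\omega)=\mathbb E_{o,J}\,q(\omega;o,J).$$
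Fix $\gamma,Z,o,J$. For $a\in[n]$, let $o^a$ be the offsets $o_i+2ba\bmod 2bn$. Any two of the blocks given by $o^1,\dots,o^n$ are separated by at least $b$ positions, so an $r$-local set meets at most $r$ of them.

Let $\xi_a$ collect the states in the blocks with offsets $o^a$ in the cells of $J$. Condition on all other states. By the Markov property, $\xi_1,\dots,\xi_n$ are independent, and resampling $\xi_a$ produces $X'$ for the pair $(o^a,J)$. Moreover, $W(X)$ is a sum of nonnegative terms that each depend on at most $r$ of the $\xi_a$. Lemma B.4 below gives
$$\mathbb E_U\exp\Big(\frac1{32r}\sum_{a=1}^nq(\omega;o^a,J)\Big)\le2.$$
Each $o^a$ has the same law as $o$. Jensen's inequality over $(o,J)$ thus gives $\mathbb E\,e^{n\bar q/(32r)}\le2$. With $\epsilon=1/(4C_1)$, it follows that
$$\Pr[\bar q(\omega)>\epsilon]\le2e^{-n/(128rC_1)}. \tag{6}$$

*Step 2: one sum bounds all routes.* In Steps 2–4, fix $\omega$ and $o$. Let $F_{i,d}$ be the string inserted by the jump $[i,i]_d$. Divide every inserted string into $2r+5$ *segments* of length $D$. For $u\in\{3,\dots,2r+3\}^R$, let $A_{i,d}$ and $B_{i,d}$ be the parts of $F_{i,d}$ before and after segment $u_d$. The first state of the hub lies in $A_{i,d}$, and its last state lies in $B_{i,d}$.

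A *labeled tuple* is an $r$-local $k$-set $S\subseteq[\bar L]$ together with a label in $\{0,\dots,R\}$ for each block that $S$ meets. There are at most $r$ such blocks. Its weight is the weight of $S$ after each block $i$ with label $d\ge1$ has been overwritten by $F_{i,d}$.

Call a labeled tuple *$u$-admissible* if, for every $d\ge1$, the following hold among the blocks labeled $d$:

- $S$ avoids segment $u_d$ in all of them;
- $S$ meets the part before that segment in at most one of them;
- $S$ meets the part after that segment in at most one of them.

Let $W_u$ be the total weight of the $u$-admissible labeled tuples. We claim that
$$\max_\rho W(X^\rho)\le\sum_uW_u. \tag{7}$$

A window meets at most two segments of an inserted string, and there are $2r+1$ choices for each $u_d$. So for every tuple of nonzero weight in $X^\rho$, there is a $u$ such that the tuple avoids segment $u_d$ of each jump $[i,j]_d$ in $\rho$.

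Fix $\rho$ and $u$, and map the positions of $X^\rho$ outside those segments into $[\bar L]$ as follows. For a jump $[i,j]_d$, send the part before segment $u_d$ to the start of block $i$, and the part after it to the end of block $j$. Give these blocks the label $d$, and give all other blocks the label $0$. Send every other position to its original place in $X$.

This map is increasing. It changes only distances across an avoided segment, and those exceed $D$ both before and after the map. It therefore preserves shapes as well as tokens, and hence weights. It sends distinct tuples to distinct labeled tuples, which are admissible because $\rho$ uses each hub at most once. This proves (7).

*Step 3: making the parts independent.* Fix $u$ and $T>0$, and let $\psi(x)=\min\{1,x/T\}$. The sum $W_u$ is a function of the $2R$ families $(A_{i,d})_i$ and $(B_{i,d})_i$.

Families belonging to different hubs are independent. The two parts of one hub are separated by $D$ positions, so by (1) their joint law is at most $K$ times the product of their marginals. The entry bridges depend on the hub only through its first part, and the exit bridges only through its second part. Consequently $\mathbb E\psi(W_u)$ is at most $K^R$ times its value when the $2R$ families are independent.

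By admissibility, each term of $W_u$ reads at most one member of each family. Given the other families, $W_u$ is thus a nonnegative constant plus a sum of nonnegative functions of single members. Lemma B.5 below lets us make these members independent at the cost of a factor $2$. Doing so for each family in turn gives
$$\mathbb E\psi(W_u)\le(4K)^R\,\mathbb E\psi(\widetilde W_u). \tag{8}$$
Here $\widetilde W_u$ is the same sum, evaluated on mutually independent strings $A_{i,d}$ and $B_{i,d}$ with their original marginals.

*Step 4: comparison with $X'$.* Join the independent strings $A_{i,d}$ and $B_{i,d}$ by a fresh bridge of length $D$, and call the result $G_{i,d}$. Write $x=U_{c_i-1}$, $y=U_{c_i+b}$ and $p=(u_d-1)D$. The density of $G_{i,d}$ with respect to $\nu_i$, at a path $z$, is
$$\frac{\pi(z_{D+1})}{P^{D+1}(x,z_{D+1})}\cdot\frac{\pi(z_{p+D+1})}{P^{D+1}(z_p,z_{p+D+1})}\cdot\frac{P^{b+1}(x,y)}{P^{D+1}(z_{b-D},y)}\le K^4.$$
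Hence $\nu_i-(RK^4)^{-1}\sum_d\mathrm{Law}(G_{i,d})$ is a nonnegative measure.

We may therefore generate $X'$ by treating the blocks independently as follows.

- With probability $1/2$, choose label $0$ and keep block $i$.
- With probability $1/(2RK^4)$ for each $d\in[R]$, choose label $d$ and use $G_{i,d}$.
- With the remaining probability, choose no label and sample from the normalized residual measure above.

Let $W''$ be the total weight of those terms of $\widetilde W_u$ whose labels agree with the chosen ones. Then $W''\le\widetilde W_u$. Also $W''\le W(X')$, since at most one labeling of each set $S$ agrees.

Each term agrees with probability at least $(2RK^4)^{-r}$. When $\widetilde W_u>0$, concavity gives $\psi(W'')\ge\psi(\widetilde W_u)\,W''/\widetilde W_u$. Averaging first over the labels, we get
$$\mathbb E\psi(\widetilde W_u)\le(2RK^4)^r\,\mathbb E\psi(W(X')). \tag{9}$$

*Step 5: conclusion.* The function $\psi$ is subadditive, and there are $(2r+1)^R$ choices of $u$. Combining (7)–(9) and averaging over $o$ gives
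$$\Pr\Big[\max_\rho W(X^\rho)\ge T\ \Big|\ \omega\Big]\le C_1\,\mathbb E[\psi(W(X'))\mid\omega]\le C_1\Big(\bar q(\omega)+\frac{3W(X)}T\Big).$$
If $\bar q(\omega)\le\epsilon$ and $T>12C_1W(X)$, the right side is at most $1/2$. Letting $T$ decrease to $12C_1W(X)$ gives (4), and (6) bounds the probability of the exceptional samples. ∎

**Lemma B.4.** Let $\xi_1,\dots,\xi_n$ be independent, and let
$$W(\xi)=\sum_{B\subseteq[n],\ |B|\le r}f_B(\xi_B),\qquad 0\le f_B<\infty.$$
Let $\xi^{(a)}$ be $\xi$ with coordinate $a$ resampled, and put $\theta(\xi)=\sum_a\Pr[W(\xi^{(a)})>3W(\xi)\mid\xi]$. Then $\mathbb E\,e^{\theta/(32r)}\le2$.

**Proof.** Form $I\subseteq[n]$ by including each index independently with probability $p=1/(16r)$. Let $V_0$ be the sum of the terms with $B\cap I=\emptyset$. For $a\in I$, let $V_a$ be the sum of the terms with $B\cap I=\{a\}$.

Given $I$ and $\xi_{I^c}$, the number $V_0$ is fixed and the $V_a$ are independent. Put
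$$\alpha_a=\Pr[V_a>V_0\mid I,\xi_{I^c}],\qquad\Sigma=\sum_{a\in I}\alpha_a,\qquad E=\{V_0\ge W(\xi)/2\}.$$
On $E$, every $V_a$ is at most $V_0$. Hence $\Pr[E\mid I,\xi_{I^c}]\le\prod_{a\in I}(1-\alpha_a)\le e^{-\Sigma}$, and
$$\mathbb E[\mathbf 1_Ee^\Sigma]\le1. \tag{10}$$

Now fix $\xi$. Each $B$ meets $I$ with probability at most $rp$, so Markov's inequality gives $\Pr_I[E]\ge7/8$.

Call $a$ *light* if the terms containing $a$ sum to at most $W(\xi)/4$. At most $4r$ indices are not light. If $a\in I$ is light and $E$ fails, then the terms meeting $I\setminus\{a\}$ sum to more than $W(\xi)/4$. So $\Pr[E^c\mid a\in I]\le4rp=1/4$ for light $a$.

Fix a resampled value with $W(\xi^{(a)})>3W(\xi)$. At $\xi^{(a)}$, the terms containing $a$ have a sum $H>2W(\xi)$. Given $a\in I$, Markov's inequality shows that $V_a(\xi^{(a)})\ge H/2>V_0$ with probability at least $1-2rp=7/8$. If $a$ is light, this event and $E$ hold together with conditional probability at least $1/2$. Therefore
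$$\mathbb E_I[\mathbf 1_E\Sigma]=p\sum_a\Pr\big[E,\ V_a(\xi^{(a)})>V_0\ \big|\ \xi,\ a\in I\big]\ge\frac p2(\theta-4r)=\frac\theta{32r}-\frac18.$$

Since $\Sigma\ge0$, Jensen's inequality conditional on $E$ gives
$$\mathbb E_I[\mathbf 1_Ee^\Sigma]\ge\tfrac78\,e^{\theta/(32r)-1/8}.$$
By (10), $\mathbb E\,e^{\theta/(32r)}\le\frac87e^{1/8}<2$. ∎

**Lemma B.5.** Let $H_0,\dots,H_M\ge0$ have any joint law, and let $H'_0,\dots,H'_M$ be independent with the same marginals. Then, for $\psi(x)=\min\{1,x/T\}$,
$$\mathbb E\psi\Big(\sum_iH_i\Big)\le2\,\mathbb E\psi\Big(\sum_iH'_i\Big).$$

**Proof.** Let $s=\sum_i\mathbb E\psi(H_i)$. The left side is at most $\min\{1,s\}$. On the other hand, $\psi(\sum_iH'_i)\ge1-\prod_i(1-\psi(H'_i))$. The expectation of the last expression is at least $1-e^{-s}\ge\frac12\min\{1,s\}$. ∎

**Remark B.6 (The other convention for $W=0$).** Suppose that the head returns the unweighted average of $g_1$ over all $k$-sets when $W=0$. Then Theorem 4.2 holds with $C=(2kK)^{O(k)}$.

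The proof above applies unchanged to samples with $W(X)>0$. For samples with $W(X)=0$, keep $\lambda$ and the $v_t$, and replace $r$ by $k$ in the rest of the construction. On the event in (4), every route also has $W(X^\rho)=0$. Lemma B.1, applied to the constant score $g_0\equiv0$, then gives
$$\mathrm{loss}(X)\le\frac{\binom Lk}{\binom{\bar L}k}\sum_{\rho\in\mathcal R}\mathrm{loss}(X^\rho)\le(L/\bar L)^k\sum_{\rho\in\mathcal R}\mathrm{loss}(X^\rho).$$
The prefactor cancels the factor $(\bar L/L)^k$ in the size of $\mathcal R$. By Lemmas B.2 and B.3, these samples contribute at most $C\kappa\,\mathrm{err}_{\rm tr}(h)+2e^{-L/(CD)}$. The two additive terms combine after doubling $C$, because $\min\{1,4x\}\le2\sqrt x$.

### B.3 Proof of Proposition 4.3

A test layout with no long gap has $\mathrm{Comp}(\gamma)=\emptyset$, since $\bar L>L$. Also, there are at most $L$ training lengths.

(a) There are $\binom{\ell-|\beta|+f-1}{f-1}$ allowed layouts of length $\ell$. Hence $Q_{\bar L}(\gamma)\le(f-1)!\,(2/\bar L)^{f-1}$, and each allowed training layout has $Q_{\rm tr}(\gamma')\ge L^{-f}$.

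Because $|\beta|\le\lambda$, all long gaps belong to $F$, and every compression of an allowed layout is allowed. Given $\gamma'$ and a choice of $j\ge1$ long gaps, at most $\bar L^{j-1}$ test layouts compress to $\gamma'$. The left side of (2) is thus at most
$$\sum_{j=1}^f\binom fj\bar L^{j-1}(f-1)!\,(2/\bar L)^{f-1}L^{-j}\le4^ff!\,L^{-f}.$$
The claim about mixtures follows because (2) is linear in the layout distributions.

(b) Only the two end gaps can be long. Let $\gamma'$ correspond to $(\ell,S')$. Every layout in the sum in (2) has planted set $S'+\Delta$ for some $\Delta\ge0$, so it has probability at most $\eta_{\bar L}Q_\ell(S')$. At most two of these layouts have one long gap, and at most $\bar L$ have two. The sum is therefore at most
$$\eta_{\bar L}Q_\ell(S')\Big(\frac2L+\frac{\bar L}{L^2}\Big)\le3\eta_{\bar L}\frac{\bar L}L\,Q_{\rm tr}(\gamma').\qquad∎$$

### B.4 On necessity of the two terms

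In both examples, $\mathcal Y=[0,1]$ and $Y=0$. The class has one score function and two value functions: the one specified below, and the constant $\delta$. The constant head makes the ensemble $\delta$-realizable. The other head is the unique risk minimizer as soon as its training error is less than $\delta$.

**Proof of Proposition 4.5.** Every background token is $\square$ and every planted token is $\star$. The planted set is a uniform translate of $A=\{1,\dots,k\}$ or of $B=\{1,\dots,k-1,k+1\}$. Type $A$ has probability $1/\kappa$ at lengths up to $L$, and probability $1$ at greater lengths. Proposition 4.3(a) with $f=2$ gives coverage constant $32\kappa$.

A tuple consisting only of stars has value $0$. Its weight is $1$ on translates of $A$, a large number $\Lambda$ on translates of $B$, and $0$ otherwise. Every other tuple has value $1$. Its weight is $\epsilon$ if its first $k-r+1$ positions are consecutive, and $0$ otherwise. Assumption 3.3 holds.

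On a sample of type $A$ and length $\ell$, the error is
$$\frac{\epsilon n_\ell}{1+\epsilon n_\ell},\qquad\text{where }n_\ell=\binom{\ell-k+r}{r}-1.$$
On samples of type $B$, the error tends to $0$ as $\Lambda\to\infty$.

Take $\epsilon=\kappa\delta/n_L$. For large $\Lambda$, the training error is less than $\delta$. Moreover,
$$\frac{n_{\bar L}}{n_L}\ge\prod_{t=1}^r\frac{\bar L-k+t}{L-k+t}\ge(\bar L/L)^r.$$
The claim follows from $x/(1+x)\ge\frac12\min\{1,x\}$. ∎

**Proof of Proposition 4.6.** Let $\mathcal V=\{\square\}\cup\{-n,\dots,n\}$. Each background token equals each nonzero integer with probability $1/(2n\bar L)$, and equals $\square$ with the remaining probability $1-1/\bar L$. The pair $(0,\square)$ is planted at uniformly random adjacent positions $p,p+1$.

Call a pair of positions, carrying tokens $(a,a')$ from left to right, a *violation* in any of these cases:

1. their distance is less than $D$, and both tokens are integers;
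2. their distance is $D$, $a\in\{0,\dots,n-1\}$, and $a'\ne a+1$;
3. their distance is $D$, $a'\in\{-n+1,\dots,0\}$, and $a\ne a'-1$.

Violations have weight $L/\delta$. Adjacent pairs carrying $(0,\square)$, $(\square,n)$ or $(-n,\square)$ have weight $1$. All other pairs have weight $0$. The value is $1$ on $(\square,n)$ and $(-n,\square)$, and $0$ elsewhere. Then Assumption 3.3 holds with $r=1$, every violation has value $0$, and $W\ge1$ on every sample.

Consider a sample of length $\ell\le L$. If it has a violation, the output is at most $(\ell-1)\delta/L<\delta$.

Suppose it has none. By induction using cases 2 and 3, each position $p+jD$ in $[\ell]$ holds the token $j$, and $|j|<n$ because $\ell\le nD$. Every other position is at distance less than $D$ from one of these, so it holds $\square$ by case 1. Neither $n$ nor $-n$ occurs, and the output is $0$. The training error is therefore less than $\delta$.

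At length $\bar L$, consider the event that each position $p+jD\in[\bar L]$ with $1\le|j|\le n$ holds $j$, and that all other background positions hold $\square$. Given $p$, its probability is at least
$$(2n\bar L)^{-2n}(1-1/\bar L)^{\bar L-2}\ge(2n\bar L)^{-2n}/e.$$
On this event there is no violation. Since $\bar L\ge3L\ge2nD$, at least one of the positions $p\pm nD$ lies in $[\bar L]$. The pairs of nonzero weight are then the planted pair and one or two pairs of value $1$, all of weight $1$. The output is at least $1/2$, so the test error is at least $(2n\bar L)^{-2n}/6$, whatever the value of $\delta$. ∎
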